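# Sublinear runs of the boosted proximal DC algorithm on subanalytic problems: exact asymptotics and a sharp limit to boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boosted proximal difference-of-convex algorithm for minimizing $f+g-h$, where $f$ has a Lipschitz gradient, $g$ and $h$ are convex, and the splitting used by the algorithm is strongly convex. Hu, Dong and Qin proved that its iterates converge under a Kurdyka–Łojasiewicz inequality, and bounded the rate from above. We determine the asymptotics when the data are subanalytic near a cluster point $x^*$ and one of $g,h$ has a Lipschitz gradient there. The boosting steps $\lambda_k$ may be any numbers, bounded or not, that pass the line search test. Either the convergence is linear, or $T_k^{\omega}(x^k-x^*)$ tends to a nonzero vector for some rational $\omega>0$, where $T_k=\sum_{j<k}(1+\lambda_j)$. In the second case the gain $T_k/k$ is asymptotically at most $1+\Lambda/\alpha$. Here $\alpha$ is the constant of the quadratic line search test and $\Lambda$ is a Lipschitz constant of the gradient of the smooth component of the splitting. This bound is sharp. The Lipschitz condition cannot be replaced by a Hölder condition: for each exponent below one, there is a semialgebraic problem on which even the unboosted iterates spiral.

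**Keywords.** Boosted proximal difference-of-convex algorithm; Line search; Exact convergence rate; Gradient conjecture; Subanalytic functions.

**2020 Mathematics Subject Classification.** 90C26, 65K05, 49J52, 32B20.

## 1. Introduction

The subject of this paper is the difference-of-convex (DC) program
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$
with $f$ smooth and $g,h$ convex. The DC algorithm [2] replaces $h$ by an affine minorant at each iteration. The proximal DC algorithm (pDCA) [3] also replaces $f$ by a quadratic majorant, so that each iteration is one proximal step from $x^k$ to a point $y^k$.

Aragón Artacho, Fleming and Vuong [4, 5] proposed to continue beyond $y^k$ by a line search. Hu, Dong and Qin [1] added this search to the pDCA. Their boosted proximal DC algorithm (BpDCA) sets
$$x^{k+1}=y^k+\lambda_k(y^k-x^k),\qquad F(x^{k+1})\le F(y^k)-\alpha\lambda_k^2\|y^k-x^k\|^2.$$
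Suppose that $h$ is strongly convex, and that at a cluster point $\nabla g$ is locally Lipschitz and $F$ satisfies the strong Kurdyka–Łojasiewicz (KL) inequality. Their main result [1, Theorem 3.2] says that the whole sequence then converges, and [1, Theorem 3.3] bounds the rate from above. Related convergence results cover nonmonotone searches [6], weaker KL conditions [7] and nonsmooth $g$ [8, 9]. Worst-case bounds for boosted steps are given in [10]. The KL rate estimates have the same form with and without boosting. They do not say how a run approaches its limit or how much the search gains.

Much more is known for gradient flows. Kurdyka, Mostowski and Parusiński [11] proved Thom's gradient conjecture, which states that a convergent analytic gradient trajectory has a limiting direction. Choi and Hung [12] found the exact rate of slowly convergent trajectories; see [13] for recent work on non-oscillation. For gradient descent, limiting directions at nondegenerate minimizers are studied in [14]. These results do not apply to the BpDCA. Boosted steps can be long enough to make the iterates oscillate across a valley of $F$. Moreover, the natural metric is the Hessian of a DC component [15], which need not be continuous, or even exist.

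We strengthen the conclusions of [1, Theorems 3.2 and 3.3] for subanalytic data. Suppose that $f,g,h$ are subanalytic near a cluster point $x^*$, that one of $g,h$ has a Lipschitz gradient there, and that the splitting is strongly convex (Assumption 2 below). Theorem 3.2 shows that every infinite run either converges linearly or satisfies
$$x^k-x^*=T_k^{-\omega}(v+o(1)),\qquad F(x^k)-F(x^*)=T_k^{-1-2\omega}(\Gamma+o(1)),\tag{1.2}$$
where $T_k=\sum_{j<k}(1+\lambda_j)$, $v\neq0$ and $\omega,\Gamma>0$. The pair $(\omega,\Gamma)$ lies in a finite set that does not depend on the run. In a sublinear run, boosting therefore acts as a change of time from $k$ to $T_k$. For such runs we also prove the sharp bound
$$\limsup_{k\to\infty}T_k/k\le1+\Lambda/\alpha,\tag{1.3}$$
whatever trial steps are used. In the setting of [1] one can take $\Lambda=L_{\nabla f}+L_{\nabla g}$. Theorem 4.1 shows that (1.2) can fail when the gradients are only Hölder continuous.

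Subanalyticity is a stronger requirement than the KL inequality, and we claim nothing under that inequality alone. Our other hypotheses are weaker than those of [1]. In particular, $g$ may be nonsmooth and the steps may be unbounded.

Several ideas in the proof come from earlier work. We use Toland's dual objective [16]; conjugates have been used to prove convergence of DC methods in [8, 17, 18]. The characteristic exponents and the quotient of the objective by a power of the radius come from [11], and the form of (1.2) is suggested by [12]. Limits of gradients in definable families are studied in [19]. Following a sequence through nested neighborhoods of strata is a technique from the analysis of subgradient methods [20, 21].

Section 2 collects the tools from subanalytic geometry. Section 3 states the algorithm and proves the main theorem. Section 4 contains examples on the sharpness of the results.

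## 2. Preliminaries

The letters $c,C$ denote positive constants that do not depend on $k$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Linear convergence means R-linear convergence.

*Subanalytic* always means globally subanalytic. Semialgebraic functions and restrictions of analytic functions to compact balls are examples. A function is *subanalytic near $x^*$* if its graph over some closed ball centered at $x^*$ is subanalytic, points with value $+\infty$ being omitted.

We use the standard properties in [22]: stability under first-order definitions, cell decomposition, uniform finiteness and definable choice. In particular, a subanalytic set that accumulates at $0$ contains a subanalytic $C^1$ curve $\xi(s)$ with $\|\xi(s)\|=s$ for small $s>0$. We also use Puiseux expansions in the following form.

**(P)** A subanalytic function $\varphi$ on $(0,\varepsilon)$ either vanishes near $0$, or satisfies $\varphi(s)=as^l+o(s^l)$ and $\varphi'(s)=als^{l-1}+o(s^{l-1})$ with $a\neq0$ and $l\in\mathbb Q$.

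The first lemma is a version of the KL inequality [23].

**Lemma 2.1.** *Let $M$ be a bounded subanalytic $C^1$ manifold and $\varphi$ a bounded subanalytic $C^1$ function on $M$. There are a nonempty finite set $\mathcal A\subset\mathbb R$ and $\theta\in(\frac12,1)$ such that $\|\nabla_M\varphi\|\ge c\operatorname{dist}(\varphi,\mathcal A)^\theta$ on $M$.*

*Proof.* Let $\mu(t)$ be the infimum of $\|\nabla_M\varphi\|$ on $\{\varphi=t\}$. Fix $t_0$, and consider a side of $t_0$ on which $\varphi(M)$ contains an interval ending at $t_0$. Choose a subanalytic curve $Y(t)\in M$ with $\varphi(Y(t))=t$ and $\|\nabla_M\varphi(Y(t))\|\le\mu(t)+|t-t_0|$.

Since $Y$ is bounded, (P) gives $\|Y'(t)\|\le C|t-t_0|^{-\theta}$ with $\theta<1$. The identity $\langle\nabla_M\varphi,Y'\rangle=1$ then yields $\mu(t)\ge c|t-t_0|^\theta$ near $t_0$. Cover the closure of $\varphi(M)$ by finitely many such neighborhoods, let $\mathcal A$ be the set of their centers, and increase $\theta$ if necessary. □

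The second lemma adapts two facts used in [11].

**Lemma 2.2.** *Let $E$ be a subanalytic $C^1$ function near $0$ with $E(0)=0$.*

(i) *$\|\xi\|\,\|\nabla E(\xi)\|\ge c|E(\xi)|$ near $0$.*

(ii) *For each $\kappa>0$ there are a finite set $I\subset\mathbb Q$ and $c_1,c_2>0$ with the following property. If $\xi$ is small, $E(\xi)>0$ and $\|\xi\|\,\|\nabla E(\xi)\|\le\kappa E(\xi)$, then $c_1\le E(\xi)/\|\xi\|^l\le c_2$ for some $l\in I$.*

*Proof.* (i) Otherwise $s\|\nabla E\|/|E|\to0$ along a subanalytic curve with $\|\xi(s)\|=s$. By (P), $\xi'$ is bounded and $s\langle\nabla E,\xi'\rangle/E$ has a positive limit. This is a contradiction.

(ii) For small $s$, consider the values of $E$ at the points in question with $\|\xi\|=s$. They form finitely many points and intervals, whose endpoints are subanalytic functions of $s$. Let $(e_-(s),e_+(s))$ be one of the intervals. Choose such points $\xi(s,e)$ subanalytically, with $\|\xi(s,e)\|=s$ and $E(\xi(s,e))=e$.

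By uniform finiteness, each coordinate of $e\mapsto\xi(s,e)$ is monotone and $C^1$ on each of a bounded number of pieces. The total length of these pieces is therefore at most $Cs$. On each piece,
$$1=\langle\nabla E,\partial_e\xi\rangle\le(\kappa e/s)\|\partial_e\xi\|.$$
Integration gives $\int_{e_-}^{e_+}de/e\le C\kappa$, so $e_-\asymp e_+$. Now apply (P) to the endpoints. □

**Lemma 2.3** (Thom stratification [24]). *Let $\mathcal X$ be a compact subanalytic set, $Z\subset\mathcal X$ a subanalytic subset and $r:\mathcal X\to\mathbb R$ a continuous subanalytic function. Then $\mathcal X$ has a finite partition into subanalytic $C^1$ manifolds, called strata, with the following properties.*

(i) *$Z$ is a union of strata, and the frontier of each stratum is a union of strata of smaller dimension.*

(ii) *On each stratum, $r$ is $C^1$ and has constant rank.*

(iii) *If points $Y_j$ of a stratum $S$ converge to a point $Y$ of a stratum $M$, and $\ker d(r|_S)(Y_j)\to\mathcal T$, then $\ker d(r|_M)(Y)\subset\mathcal T$.*

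## 3. Boosted proximal difference-of-convex algorithm

### 3.1. Algorithm

The following assumptions are in force throughout this section.

**Assumption 1.** The function $f$ has an $L_{\nabla f}$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. The function $h$ is finite, and $h-\frac{\rho_h}2\|\cdot\|^2$ is convex for some $\rho_h\ge0$.

**Assumption 2.** The parameters satisfy $\alpha>0$, $q\in(1,2]$, $L>0$, $L\ge L_{\nabla f}$ and $\rho:=\rho_h+L-L_{\nabla f}>0$.

**Algorithm 1** (BpDCA). Choose $x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:

1. Choose $w^k\in\partial h(x^k)$ and compute
$$y^k=\arg\min_x\Big\{g(x)+\langle\nabla f(x^k)-w^k,x\rangle+\tfrac L2\|x-x^k\|^2\Big\}.$$
2. Put $d_k=y^k-x^k$. Stop if $d_k=0$.
3. Choose any $\lambda_k\ge0$ such that
$$F(y^k+\lambda_kd_k)\le F(y^k)-\alpha\lambda_k^q\|d_k\|^2.\tag{3.1}$$
4. Put $x^{k+1}=y^k+\lambda_kd_k$.

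**Remark 3.1.** The choice $\lambda_k=0$ always satisfies (3.1) and gives the pDCA. The algorithm of [1] is the case $q=2$, $L=L_{\nabla f}$, with $\lambda_k$ found by backtracking from a fixed trial step. The self-adaptive trial steps of [5] are also allowed.

Put $t_k=1+\lambda_k$ and $T_k=\sum_{j<k}t_j$, and define
$$G=g+\tfrac L2\|\cdot\|^2,\qquad H=h+\tfrac L2\|\cdot\|^2-f,\qquad\xi^k=w^k+Lx^k-\nabla f(x^k).$$
Then $F=G-H$, the function $G$ is $L$-strongly convex, and $H$ is $\rho$-strongly convex. Moreover,
$$\xi^k\in\partial H(x^k)\cap\partial G(y^k),\qquad x^{k+1}=x^k+t_kd_k.$$
A point $x$ is *critical* if $\partial G(x)\cap\partial H(x)\neq\emptyset$, that is, if $\nabla f(x)+\partial g(x)$ meets $\partial h(x)$. If the algorithm stops, then $x^k$ is critical. From now on we consider infinite runs.

### 3.2. Global convergence

Define
$$E_k=G(y^k)-H(x^k)-\langle\xi^k,d_k\rangle,\qquad\Delta_k=E_k-E_{k+1},$$
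$$D^G_k=F(x^k)-E_k,\qquad D_k^H=E_k-F(y^k).$$

**Proposition 3.1.** *For all $k$, we have $F(x^{k+1})\le E_k\le F(x^k)$ and*
$$\Delta_k\ge D_k^H+\alpha\lambda_k^q\|d_k\|^2+D^G_{k+1}\ge c\big(t_k^q\|d_k\|^2+\|d_{k+1}\|^2\big).\tag{3.2}$$

*Proof.* Strong convexity gives
$$D_k^G=G(x^k)-G(y^k)+\langle\xi^k,d_k\rangle\ge\tfrac L2\|d_k\|^2,$$
$$D_k^H=H(y^k)-H(x^k)-\langle\xi^k,d_k\rangle\ge\tfrac\rho2\|d_k\|^2.$$
Since $\Delta_k=D_k^H+F(y^k)-F(x^{k+1})+D_{k+1}^G$, both assertions follow from (3.1). □

The next theorem needs no differentiability of $g$ or $h$. Its proof is the usual KL argument applied to a conjugate function, as in [8, 17, 18], and it sets up the notation for the main result.

**Theorem 3.1.** *Suppose that $\{x^k\}$ has a cluster point $x^*$ and that $f,g,h$ are subanalytic near $x^*$. Then $x^*$ is critical, $\sum_k\|x^{k+1}-x^k\|<\infty$, $x^k\to x^*$ and $F(x^k)\to F(x^*)$.*

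*Proof.* By Proposition 3.1 and lower semicontinuity, $E_k$ and $F(x^k)$ decrease to a common finite limit. Hence $d_k\to0$. Along a subsequence, $(x^k,y^k,\xi^k)\to(x^*,x^*,\xi^*)$, and $\xi^*\in\partial G(x^*)\cap\partial H(x^*)$. Thus $x^*$ is critical.

Translate the variable and subtract affine functions with slope $\xi^*$ from $G$ and $H$. We may then assume that
$$x^*=0,\qquad\xi^*=0,\qquad G(0)=H(0)=0.$$
Let $\mathbb B$ be a closed ball centered at $0$ on which the data are subanalytic, and put
$$K(\xi)=\max_{x\in\mathbb B}\{\langle\xi,x\rangle-H(x)\},\qquad J(\xi)=\max_{y\in\mathbb B}\{\langle\xi,y\rangle-G(y)\},\qquad E=K-J.$$
The functions $K$ and $J$ are subanalytic and convex, and they have Lipschitz gradients. Both vanish at $0$ together with their gradients. Whenever $x^k,y^k\in\mathbb B$,
$$x^k=\nabla K(\xi^k),\qquad y^k=\nabla J(\xi^k),\qquad d_k=-\nabla E(\xi^k),\qquad E_k=E(\xi^k).\tag{3.3}$$
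Therefore $E_k\to E(0)=0$. Also $E_k>0$, because $\Delta_k>0$.

Apply Lemma 2.1 to $E$ on an open ball containing $\partial H(\mathbb B)$, and add $0$ to $\mathcal A$. For large $k$ with $x^k,y^k\in\mathbb B$, we get $\|d_k\|\ge cE_k^\theta$. By (3.2) and concavity,
$$\|x^{k+1}-x^k\|=t_k\|d_k\|\le C\Delta_kE_k^{-\theta}\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).$$
Start at a large index at which $x^k$ is close to $0$. By induction, all later points $x^k,y^k$ lie in $\mathbb B$, and the last estimate can be summed. The sequence has finite length and converges to $0$, with
$$\|x^k\|\le CE_k^{1-\theta}.\tag{3.4}$$
□

### 3.3. Convergence rate

We can now state the main result.

**Theorem 3.2.** *Suppose that $\{x^k\}$ has a cluster point $x^*$ and that $f,g,h$ are subanalytic near $x^*$. Suppose also that one of $G,H$ has a $\Lambda$-Lipschitz gradient near $x^*$. Then exactly one of the following alternatives holds.*

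(i) *$x^k\to x^*$ and $F(x^k)\to F(x^*)$ linearly.*

(ii) *There are a rational $\omega>0$, a vector $v\neq0$ and numbers $\Gamma,\delta>0$ such that*
$$T_k^\omega(x^k-x^*)\to v,\qquad T_k^{1+2\omega}\big(F(x^k)-F(x^*)\big)\to\Gamma,\tag{3.5}$$
$$\frac{x^k-x^*}{\|x^k-x^*\|}=\frac v{\|v\|}+O\big((\log k)^{-\delta}\big),\tag{3.6}$$
$$\limsup_{k\to\infty}\frac{T_k}k\le1+\Big(\frac\Lambda\alpha\Big)^{1/(q-1)}.\tag{3.7}$$

*In case* (ii), *the pair $(\omega,\Gamma)$ belongs to a finite set that depends only on $f,g,h,L,\alpha,q$ and $x^*$.*

**Remark 3.2.** Since $T_k\ge k$, case (ii) gives $\|x^k-x^*\|\asymp k^{-\omega}$. The alternatives therefore exclude each other.

The smoothness hypothesis holds, for some $\Lambda$, exactly when $\nabla g$ or $\nabla h$ is Lipschitz near $x^*$. The two test problems of [1] have $g$ equal to a multiple of $\|\cdot\|_1$, so they lie outside the assumptions of that paper. Theorem 3.2 covers them when $L>L_{\nabla f}$, provided that $x^*\neq0$ in the $\ell_{1-2}$ problem.

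For the rest of Section 3, we assume the hypotheses of Theorem 3.2 and keep the normalization above. All indices are large, so (3.3) holds. Since $\xi^k=\nabla G(y^k)$ or $\xi^k=\nabla H(x^k)$, we have
$$\|\xi^k\|\le C(\|x^k\|+\|d_k\|),\qquad\|\xi^{k+1}-\xi^k\|\le C(t_k\|d_k\|+\|d_{k+1}\|).\tag{3.8}$$
In particular, $\xi^k\to0$. Combining (3.2), (3.4) and (3.8) with the Lipschitz continuity of $\nabla E$ gives
$$\|d_k\|\,\|\xi^{k+1}-\xi^k\|\le C\Delta_k,\qquad c\|\xi^k\|^{1/(1-\theta)}\le E_k\le C\|\xi^k\|^2.\tag{3.9}$$

**Proposition 3.2.** *Either alternative* (i) *holds, or there is a rational $l>2$ such that, for large $k$,*
$$E_k\asymp\|\xi^k\|^l,\qquad\|\xi^k\|\le C\|x^k\|,\qquad t_k\|d_k\|+\|\xi^{k+1}-\xi^k\|\le C\|\xi^k\|^{1+(l-2)(1-1/q)}.$$
*The exponent $l$ belongs to a finite set. This set and the constants do not depend on the run.*

*Proof.* Put $P_k=E_k/\|\xi^k\|^2$ and $\mu_k=\|\xi^{k+1}-\xi^k\|/\|\xi^k\|$. Lemma 2.2(i) gives $\|d_k\|\ge cE_k/\|\xi^k\|$. If $\liminf P_k>0$, then $\Delta_k\ge c\|d_k\|^2\ge cE_k$. Alternative (i) then follows from (3.4) and Proposition 3.1.

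Assume that $\liminf P_k=0$. By (3.2) and $q\le2$,
$$t_k\|d_k\|\le CE_k^{1/q}\|d_k\|^{1-2/q}\le C\|\xi^k\|P_k^{1-1/q}.$$
Also $\|d_{k+1}\|\le C\|\xi^k\|P_k^{1/2}$, and $P_k$ is bounded. Hence
$$t_k\|d_k\|/\|\xi^k\|+\mu_k\le CP_k^{1-1/q}.\tag{3.10}$$

Let $l_0=1/(1-\theta)$. Call $k$ *slow* if $\|\xi^k\|\,\|d_k\|\le\kappa E_k$. If $k$ is not slow, (3.9) gives
$$\log(E_k/E_{k+1})\ge\Delta_k/E_k\ge c\kappa\mu_k.$$
Fix $\kappa$ with $c\kappa\ge2(l_0+1)$. If $\mu_k\le\frac12$, then $\log(\|\xi^k\|/\|\xi^{k+1}\|)\le2\mu_k$. Consequently, when $\mu_k\le\frac12$ and $0\le l\le l_0+1$:

(∗) The ratio $E_k/\|\xi^k\|^l$ grows by a factor of at most $2^l$ at step $k$, and it does not grow if $k$ is not slow.

By Lemma 2.2(ii), each large slow index has a unique *type* $l\in I$, defined by $c_1\le E_k/\|\xi^k\|^l\le c_2$. By (3.9), $2\le l\le l_0$.

Choose $\varepsilon<c_1$ so small that $P_k\le\varepsilon$ implies $\mu_k\le\frac12$. For large $k$, the inequality $P_k\le\varepsilon$ implies $P_{k+1}\le\varepsilon$. If $k$ is not slow, this is (∗). If $k$ is slow, its type exceeds $2$, so $P_k\le\varepsilon/4$ and (∗) applies again. Thus (∗) holds for all large $k$, and all large slow indices have type greater than $2$.

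There are infinitely many slow indices. Otherwise $E_k/\|\xi^k\|^{l_0+1}$ would be bounded, contrary to (3.9). Let $l$ be the largest type that occurs infinitely often, and start at a large index of type $l$.

We claim that $E_k/\|\xi^k\|^l\le2^lc_2$ from there on. This bound excludes smaller types for large $k$. So if it holds at $k$, then $k$ is either not slow or of type $l$, and (∗) gives the bound at $k+1$. The ratio is also at least $c_1$, because it does not grow between $k$ and the next slow index.

Hence $E_k\asymp\|\xi^k\|^l$. The remaining estimates follow from (3.10) and (3.8). □

### 3.4. Limiting direction

Assume from now on that alternative (i) fails, and let $l$ be given by Proposition 3.2. For a point $\xi$, write
$$x=\nabla K(\xi),\qquad y=\nabla J(\xi),\qquad r=\sqrt{2H(x)}=\sqrt{2\langle\xi,x\rangle-2K(\xi)}.$$
For a small $\varepsilon_0$ and a large $C_0$, both independent of the run, all $\xi^k$ with $k$ large lie in the subanalytic set
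$$W=\big\{\xi:\ 0<\|\xi\|\le\varepsilon_0,\ \ \|\xi\|\le C_0\|x\|,\ \ C_0^{-1}\le E(\xi)/\|\xi\|^l\le C_0\big\}.$$
Since $\rho\|x\|^2\le r^2\le2\langle\xi,x\rangle$ and $\|x\|\le\|\xi\|/\rho$, we have $r\asymp\|x\|\asymp\|\xi\|$ on $W$. Define on $W$
$$z=\frac xr,\qquad\zeta=\frac\xi r,\qquad p=\frac{E(\xi)}{r^l},\qquad u=\frac{\nabla E(\xi)}{r^{l-1}},\qquad X=(r,z,\zeta,p).$$
Then $\|z\|\asymp\|\zeta\|\asymp p\asymp1$. By Lemma 2.2(i), $\|u\|\ge c$, but $u$ may be unbounded. We also put
$$D^G=G(x)-G(y)-\langle\xi,x-y\rangle,\qquad D^H=H(y)-H(x)-\langle\xi,y-x\rangle.$$
A subscript $k$ denotes the value at $\xi^k$, in agreement with the earlier notation. Below, $\gamma$ is a fixed, sufficiently small number with $0<\gamma\le(l-2)(1-1/q)$.

**Lemma 3.1.** *As $\xi\to0$ in $W$,*
$$\langle\zeta,z\rangle\to1,\qquad|\langle\zeta,u\rangle-lp|\le Cr^\gamma\|u\|^2,\qquad\min\{D^G,D^H\}\ge\big(\tfrac12-o(1)\big)l^2p^2r^{2l-2}.$$

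*Proof.* By curve selection, it suffices to argue along a subanalytic curve in $W$ with $\|\xi(s)\|=s$. In the second assertion it suffices to obtain $o(\|u\|^2)$. Indeed, (P) applied to the supremum of $|\langle\zeta,u\rangle-lp|/\|u\|^2$ over $\|\xi\|=s$ then supplies $\gamma$.

By (P), $\xi'(s)$ and $x'(s)$ have limits $\hat\xi$ and $\hat x$. Put $\chi=\langle\hat\xi,\hat x\rangle$. Integrating $\frac d{ds}K=\langle x,\xi'\rangle$ gives $K=\frac12\chi s^2+o(s^2)$. Hence both $r^2$ and $\langle\xi,x\rangle$ equal $\chi s^2+o(s^2)$, and $\chi>0$. This proves the first assertion.

If $\|u\|\to\infty$ along the curve, the second assertion is clear. The third follows in that case from $\min\{D^G,D^H\}\ge c\|\nabla E\|^2$.

Otherwise $u$ is bounded. Since $s\xi'=\xi+o(s)$, (P) gives
$$\langle\nabla E,\xi\rangle=s\tfrac d{ds}E+o(s^l)=lE+o(s^l),$$
which proves the second assertion. For any $\tilde\xi$, the definition of $K$ gives
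$$D^H\ge-\langle\tilde\xi-\xi,\nabla E(\xi)\rangle-\big[K(\tilde\xi)-K(\xi)-\langle x,\tilde\xi-\xi\rangle\big].$$
Take $\epsilon=lE/r^2$, which tends to $0$, and $\tilde\xi=\xi((1-\epsilon)s)$. The first term is $(1+o(1))\epsilon lE$. The bracket equals
$$\int_s^{(1-\epsilon)s}\langle x(\tau)-x(s),\xi'(\tau)\rangle\,d\tau=\big(\tfrac12+o(1)\big)\epsilon^2r^2.$$
Thus $D^H\ge(\frac12-o(1))l^2E^2/r^2$.

For $D^G$, use $J$, $y$ and $\tilde\xi=\xi((1+\epsilon)s)$ in the same way. Here $y-x=o(s)$, so $y'\to\hat x$ as well. □

We measure progress by
$$\sigma_k=-\log E_k,\qquad m_k=\sigma_{k+1}-\sigma_k>0,\qquad s_k=t_kr_k^{l-2}.$$
Note that $r_k\asymp e^{-\sigma_k/l}$.

**Lemma 3.2.** *For large $k$, we have $m_k\le C$, $s_k\le Cr_k^\gamma$, $s_k\|u_k\|^2\le Cm_k$ and $\|X_{k+1}-X_k\|\le Cm_k$. Moreover,*
$$\log(r_{k+1}/r_k)=-lp_ks_k+O(r_k^\gamma m_k),\tag{3.11}$$
$$z_{k+1}-z_k=-s_k(u_k-lp_kz_k)+O(r_k^\gamma m_k),\tag{3.12}$$
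$$\log(p_{k+1}/p_k)=-m_k+l^2p_ks_k+O(r_k^\gamma m_k).\tag{3.13}$$

*Proof.* Proposition 3.2 gives $E_{k+1}\asymp E_k$, so $m_k\le C$. Also $\Delta_k\le E_km_k\le Cr_k^lm_k$. Thus (3.2) gives $s_k\|u_k\|^2\le Cm_k$.

Using (3.9), Proposition 3.2 and $\|u_k\|\ge c$, we obtain
$$s_k+s_k\|u_k\|+\|\xi^{k+1}-\xi^k\|/r_k\le C\min\{m_k,r_k^\gamma\}.\tag{3.14}$$
By convexity, $H(x^{k+1})-H(x^k)$ lies between $\langle\xi^k,x^{k+1}-x^k\rangle$ and $\langle\xi^{k+1},x^{k+1}-x^k\rangle$. We have $x^{k+1}-x^k=-r_ks_ku_k$. Hence (3.14) and Lemma 3.1 yield
$$\tfrac12\big(r_{k+1}^2/r_k^2-1\big)=-s_k\langle\zeta_k,u_k\rangle+O(r_k^\gamma m_k)=-lp_ks_k+O(r_k^\gamma m_k).$$
This quantity is $O(\min\{m_k,r_k^\gamma\})$, so (3.11) follows.

The identities $z_{k+1}=(r_k/r_{k+1})(z_k-s_ku_k)$ and $\log p_k=-\sigma_k-l\log r_k$ give (3.12) and (3.13). Together with (3.14), these estimates bound $\|X_{k+1}-X_k\|$. □

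An oscillating run need not decrease $p_k$ at each step. We therefore average over stretches of the run, using the geometry of the limits of $X$.

Let $\mathcal X\subset\mathbb R^{2n+2}$ be the closure of $X(W)$, and let $Z=\mathcal X\cap\{r=0\}$. Then $\mathcal X\setminus Z=X(W)$. By (P), after decreasing $\gamma$,
$$\operatorname{dist}(X_k,Z)\le Cr_k^\gamma.\tag{3.15}$$
Stratify $\mathcal X$ by Lemma 2.3. For $0\le i\le2n+2$, let $M_i$ be the union of the $i$-dimensional strata in $Z$. Put $Z_i=M_0\cup\dots\cup M_i$ and $Z_{-1}=\emptyset$. Each $M_i$ is a $C^1$ manifold, possibly empty, and each $Z_i$ is compact. The distance to the empty set is $+\infty$. We write tangent vectors to $M_i$ as $V=(0,V_z,V_\zeta,V_p)$.

Lemma 2.1 gives one finite set $\mathcal A$ and one $\vartheta\in(\frac12,1)$ such that
$$\|\nabla_{M_i}p\|\ge c\operatorname{dist}(p,\mathcal A)^\vartheta\quad\text{on every }M_i.\tag{3.16}$$

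**Lemma 3.3.** *For $Y\in M_i$ and $V\in T_YM_i$,*
$$\langle V_z,V_\zeta\rangle\ge\rho\|V_z\|^2,\qquad\langle z(Y),V_\zeta\rangle=0.\tag{3.17}$$
*Moreover, there is $N\ge1$ such that the following holds for all small $\eta>0$ and all $Y\in M_i$ with $\operatorname{dist}(Y,Z_{i-1})\ge\eta$.*

(a) *If $\xi\in W$, $\|X(\xi)-Y\|\le\eta^N$ and $V\in T_YM_i$, then $|V_p-\langle u(\xi),V_\zeta\rangle|\le\eta\|u(\xi)\|\,\|V\|$.*

(b) *If $Y'\in M_i$ and $\|Y'-Y\|\le\eta^N$, then $\operatorname{dist}(Y'-Y,T_YM_i)\le\eta\|Y'-Y\|$.*

*Proof.* Consider first a $C^1$ curve in $X(W)$ on which $r$ is constant, with velocity $V$. Differentiate $p=E(\xi)/r^l$ and $r^2/2=\langle\xi,x\rangle-K(\xi)$, and use the strong convexity of $H$. This gives
$$V_p=\langle u,V_\zeta\rangle,\qquad\langle\zeta,V_z\rangle=0,\qquad\langle V_z,V_\zeta\rangle\ge\rho\|V_z\|^2.\tag{3.18}$$

Now let $X(\xi_j)\to Y\in M_i$ and $V\in T_YM_i$. After passing to a subsequence, the points $X(\xi_j)$ lie in one stratum, and the kernels in Lemma 2.3(iii) converge. Hence $V$ is a limit of vectors that satisfy (3.18) at $X(\xi_j)$. Every point of $Z$ can be approached in this way, so the last two relations in (3.18) hold at $Y$.

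On $Z$ we have $\langle\zeta,z\rangle=1$ by Lemma 3.1. Therefore $\langle z,V_\zeta\rangle=-\langle\zeta,V_z\rangle=0$, which completes (3.17). Since $\|u\|\ge c$, the first relation in (3.18) gives
$$\big(V_p-\langle u(\xi_j),V_\zeta\rangle\big)/\|u(\xi_j)\|\to0.$$

Fix $\eta>0$. The points $Y\in M_i$ with $\operatorname{dist}(Y,Z_{i-1})\ge\eta$ form a compact set, and the unit tangent vectors at these points also form a compact set. So the last limit shows that (a) holds with some positive radius in place of $\eta^N$. The same is true of (b), because $M_i$ is a $C^1$ manifold. The supremum of the admissible radii in $(0,1]$ is a positive subanalytic function of $\eta$. By (P), it exceeds $\eta^N$ for some $N$ and all small $\eta$. □

For indices $a<b$, define
$$\Phi(a,b)=\frac{\|z_b-z_a\|^2}{\sigma_b-\sigma_a}+(\sigma_b-\sigma_a)\min_{a\le j<b}\operatorname{dist}(p_j,\mathcal A)^{2\vartheta},$$
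and put $\Phi(a,a)=0$. Lemma 3.2 gives $\Phi(a,b)\le C(\sigma_b-\sigma_a)$. By the Cauchy–Schwarz inequality, $\Phi(a,b')\le\Phi(a,b)+\Phi(b,b')$ for $a\le b\le b'$.

**Proposition 3.3.** *There is $\gamma'>0$ such that, for all large $k$ and all $k'\ge k$,*
$$p_k-p_{k'}\ge c\,\Phi(k,k')-Ce^{-\gamma'\sigma_k}(1+\sigma_{k'}-\sigma_k).$$

*Proof.* Put
$$\eta_0=e^{-\gamma'\sigma_k},\qquad\eta_{i+1}=\eta_i^{N+2},\qquad\varepsilon=\eta_{2n+3}.$$
If $\gamma'(N+2)^{2n+3}<\gamma/l$ and $k$ is large, then $r_j^\gamma\le\varepsilon$ and $\operatorname{dist}(X_j,Z)\le\varepsilon$ for all $j\ge k$, by (3.15).

The *level* of an index $j\ge k$ is the least $i$ with $\operatorname{dist}(X_j,Z_i)\le2\eta_{i+1}$. If $j$ has level $i$, a point of $Z_i$ nearest to $X_j$ is at distance at least $2\eta_i-2\eta_{i+1}\ge\eta_i$ from $Z_{i-1}$. In particular, it lies in $M_i$.

For $k\le a<b$, write $m=\sigma_b-\sigma_a$ and $\tau=\sum_{a\le j<b}s_j$. Lemma 3.2 gives $\tau\le Cm$ and $\sum_{a\le j<b}s_j\|u_j\|\le Cm$.

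*Step 1: fast stretches and single steps.* By (3.13), there is $c_0>0$ such that $\tau\le c_0m$ implies $\log(p_a/p_b)\ge m/2$. In that case,
$$p_a-p_b\ge cm\ge c\,\Phi(a,b).\tag{3.19}$$
If $b=a+1$ and $\tau>c_0m$, then $m\le s_a/c_0\le C\varepsilon$. Thus every single step satisfies
$$p_a-p_{a+1}\ge c\,\Phi(a,a+1)-C\varepsilon.\tag{3.20}$$

*Step 2: stretches with both ends at one level.* Suppose that $a$ and $b$ have level $i$ and that $m\le\eta_i^{N+1}$. We claim that
$$p_a-p_b\ge c\,\Phi(a,b)-Ce,\qquad\text{where }e:=\eta_im+\eta_{i+1}.\tag{3.21}$$
By (3.19), we may assume that $\tau>c_0m$. We may also assume that $m>\eta_{i+1}$, since $p_a-p_b$ and $\Phi(a,b)$ are $O(m)$. Then $e\le2m$.

Let $Y,Y'\in M_i$ be points of $Z_i$ nearest to $X_a,X_b$. The point $Y'$ and all $X_j$ with $a\le j\le b$ lie within $C\eta_i^{N+1}\le\eta_i^N$ of $Y$. Let $V\in T_YM_i$. By Lemma 3.3,
$$\langle u_j,V_\zeta\rangle=V_p+O(\eta_i\|u_j\|\,\|V\|),\qquad\langle z_j,V_\zeta\rangle=O(\eta_i\|V\|).$$
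Take the inner product of (3.12) with $V_\zeta$ and sum over $a\le j<b$. This gives
$$|\tau V_p+\langle z_b-z_a,V_\zeta\rangle|\le C\eta_im\|V\|.\tag{3.22}$$

First let $V$ be the orthogonal projection of $Y'-Y$ onto $T_YM_i$. By Lemma 3.3(b), $\|V-(X_b-X_a)\|\le Ce$ and $\|V\|\le Cm$. Hence (3.22) and (3.17) give
$$\tau(p_a-p_b)\ge\langle V_z,V_\zeta\rangle-Cem\ge\rho\|z_b-z_a\|^2-Cem.$$
Since $\tau\asymp m$, it follows that
$$p_a-p_b\ge c\|z_b-z_a\|^2/m-Ce.\tag{3.23}$$

Next let $V=\nabla_{M_i}p(Y)$, so that $V_p=\|V\|^2$. Then (3.22) gives $c_0m\|V\|\le\|z_b-z_a\|+C\eta_im$. By (3.16) and $|p_a-p(Y)|\le2\eta_{i+1}$,
$$m\operatorname{dist}(p_a,\mathcal A)^{2\vartheta}\le C\|z_b-z_a\|^2/m+C\eta_im.$$
This inequality and (3.23) prove (3.21).

*Step 3: decomposition of the run.* Start with $a=k$, and let $i$ be the level of $a$. Let $b$ be the last index in $[a,k']$ that has level $i$ and satisfies $\sigma_b-\sigma_a\le\eta_i^{N+1}$. Use (3.21) on $[a,b]$; it is trivial if $b=a$. If $b<k'$, use (3.20) on $[b,b+1]$ and repeat from $a=b+1$.

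By the maximality of $b$, two starting indices of the same level $i$ differ by more than $\eta_i^{N+1}$ in $\sigma$. So at most $1+(\sigma_{k'}-\sigma_k)\eta_i^{-N-1}$ starting indices have level $i$. Each contributes an error $O(\eta_{i+1})$, and $\eta_{i+1}\eta_i^{-N-1}=\eta_i\le\eta_0$. The errors $\eta_im$ add up to at most $\eta_0(\sigma_{k'}-\sigma_k)$. Summing all the inequalities and using the subadditivity of $\Phi$ finishes the proof. □

### 3.5. Proof of Theorem 3.2

We assume that alternative (i) fails and prove (ii).

*Convergence of $p_k$.* Put $\epsilon(S)=e^{-\gamma'S/2}$, and let $k(S)$ be the first index with $\sigma_k\ge S$. Since $m_k\le C$, we have $\sigma_{k(S)}=S+O(1)$. For large $S$, Proposition 3.3 gives
$$c\,\Phi(k,k')\le p_k-p_{k'}+\epsilon(S)\qquad\text{whenever }S\le\sigma_k\le\sigma_{k'}\le3S.\tag{3.24}$$
Chaining these inequalities over dyadic ranges of $\sigma$ yields
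$$p_{k'}\le p_k+C\epsilon(\sigma_k)\qquad(k'\ge k).\tag{3.25}$$
Hence $p_k$ converges to some $p_\infty>0$, and $p_k\ge p_\infty-C\epsilon(\sigma_k)$. Applying (3.24) to $k(S)$ and $k(2S)$ shows that $p_\infty\in\mathcal A$. Therefore $\operatorname{dist}(p_j,\mathcal A)=|p_j-p_\infty|$ for large $j$.

*Convergence of $z_k$.* Let $R(S)=\sup\{|p_k-p_\infty|:\sigma_k\ge S\}$. By (3.24), some index $j\in[k(S),k(2S))$ satisfies
$$S|p_j-p_\infty|^{2\vartheta}\le C(R(S)+\epsilon(S)).$$
Together with (3.25), this gives
$$R(2S)\le C\Big(\frac{R(S)+\epsilon(S)}S\Big)^{1/(2\vartheta)}+C\epsilon(S).$$
Put $\beta=1/(2\vartheta-1)>1$ and $\tilde R(S)=S^\beta R(S)$. Then $\tilde R(2S)\le C(\tilde R(S)+1)^{1/(2\vartheta)}$. Since $2\vartheta>1$ and $R$ is nonincreasing, we conclude that $R(S)=O(S^{-\beta})$.

Now (3.24) gives $\|z_{k'}-z_k\|^2\le CS^{1-\beta}$ whenever $S\le\sigma_k\le\sigma_{k'}\le3S$. Summation over dyadic ranges shows that $z_k$ converges to some $z_\infty\neq0$, with
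$$\|z_k-z_\infty\|\le C\sigma_k^{-(\beta-1)/2}.\tag{3.26}$$

*Exact asymptotics.* By (3.11) and (3.14),
$$r_{j+1}^{2-l}-r_j^{2-l}=l(l-2)p_jt_j+O(r_j^{2-l+\gamma}m_j).$$
We have $r_j\asymp e^{-\sigma_j/l}$ and $\gamma<l-2$. Comparison with an integral in $\sigma$ shows that the errors with $j<k$ add up to $O(r_k^{2-l+\gamma})$. Since $T_k\to\infty$,
$$r_k^{2-l}/T_k\to l(l-2)p_\infty.\tag{3.27}$$
Furthermore, $E_k\le F(x^k)\le E_{k-1}$. Also $E_{k-1}/E_k\to1$, because $p_k$ converges and $r_{k-1}/r_k\to1$. Thus (3.5) holds with
$$\omega=\frac1{l-2},\qquad v=\big(l(l-2)p_\infty\big)^{-\omega}z_\infty,\qquad\Gamma=p_\infty\big(l(l-2)p_\infty\big)^{-l\omega}.$$
It follows that $\sigma_k\ge c\log T_k\ge c\log k$, so (3.26) gives (3.6).

The exponent $l$ lies in a finite set independent of the run. For each $l$, the set $W$, and hence $\mathcal A$, is also independent of the run. So $(\omega,\Gamma)$ has only finitely many possible values.

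*The bound on $T_k/k$.* Let $\varphi\in\{G,H\}$ be the function with a $\Lambda$-Lipschitz gradient. Its minimum value is $\varphi(0)=0$, so the descent lemma gives $\|\nabla\varphi\|^2\le2\Lambda\varphi$ near $0$. We have $2H(x^j)=r_j^2$ and
$$2G(y^j)=r_j^2+2E_j+2\langle\xi^j,d_j\rangle=(1+o(1))r_j^2.$$
In either case, $\|\zeta_j\|^2\le\Lambda+o(1)$.

On any subsequence on which $u_j$ is bounded, Lemma 3.1 gives $\langle\zeta_j,u_j\rangle\to lp_\infty$. Therefore
$$\liminf_j\|u_j\|^2\ge l^2p_\infty^2/\Lambda.$$
Insert this estimate and the last estimate of Lemma 3.1 into the first inequality of (3.2). We obtain
$$\Delta_jr_j^{2-2l}\ge(1-o(1))\,l^2p_\infty^2\big(1+\alpha\lambda_j^q/\Lambda\big).\tag{3.28}$$
On the other hand, $E_j=p_jr_j^l$ and $E_{j+1}/E_j\to1$ imply
$$\Delta_jr_j^{2-2l}=(1+o(1))\frac l{l-2}\,p_\infty^{2-2/l}\big(E_{j+1}^{2/l-1}-E_j^{2/l-1}\big).$$
By (3.27), the sum of these terms over $j<k$ is $(1+o(1))l^2p_\infty^2T_k$.

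Let $\bar\lambda_k=T_k/k-1$ be the mean of $\lambda_0,\dots,\lambda_{k-1}$. Summing (3.28) and using Jensen's inequality gives
$$1+\alpha\bar\lambda_k^q/\Lambda\le(1+o(1))(1+\bar\lambda_k).$$
Since $q>1$, the sequence $\bar\lambda_k$ is bounded. Each of its cluster points $\lambda$ satisfies $\alpha\lambda^q\le\Lambda\lambda$. This proves (3.7). □

## 4. Examples

This section shows that the constant in (3.7) is optimal, and that three restrictions in Theorem 3.2 are needed.

### 4.1. The line search

**Example 4.1** (the bound (3.7) is sharp). Let $n=1$, $f(x)=h(x)=x^2/2$, $g(x)=x^4$ and $L=1$. Then $F(x)=x^4$ and $H(x)=x^2/2$, so $\Lambda=1$. The proximal step is given by $y+4y^3=x$, and $d=-4y^3$. For fixed $\lambda$,
$$F(y)-F(y+\lambda d)=\lambda d^2(1+O(y^2)).$$
Thus every constant step $\lambda<\alpha^{-1/(q-1)}$ passes (3.1) near $0$. For small $x^0>0$, the resulting run satisfies $(8T_k)^{1/2}x^k\to1$ and $T_k/k=1+\lambda$. The right side of (3.7) therefore cannot be lowered. For $q=2$, this run is produced by the algorithm of [1] with trial step $\lambda$.

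**Example 4.2** ($q=1$ cannot be allowed). Use the same data with $q=1$ and $\alpha\le1/8$. The step $\lambda=3/(8y^2)$ leads to $-y/2$. It passes (3.1), since $6\alpha\le15/16$. Take this step when $k$ is a power of $2$, and take $\lambda_k=0$ otherwise. Then $x^k\to0$ and $|x^k|^{1/k}\to1$, while $x^k$ changes sign infinitely often. Neither alternative of Theorem 3.2 holds.

**Example 4.3** (a linear run need not have a limiting direction). Let $f(x)=x^2/2$, $g=0$, $h(x)=x^2/4$, $L=1$, $q=2$ and $\alpha\le1/12$. The step $\lambda_k=3/2$ always passes (3.1), and it gives $x^k=(-1/4)^kx^0$.

### 4.2. Hölder continuous gradients

**Theorem 4.1.** *For every $\nu\in(0,1)$, there are semialgebraic functions $f,g,h$ on $\mathbb R^2$ that satisfy Assumptions 1 and 2 with $L=1$ and have the following properties. Both $g$ and $h$ have $\nu$-Hölder gradients near $0$. For every small $x^0\neq0$, the run with $\lambda_k\equiv0$ converges to $0$, but not linearly, and $x^k/\|x^k\|$ has no limit.*

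*Proof.* We construct the dual functions $K$ and $E$ first.

*The function $K$.* Let $\delta>0$ be a small rational number. Put $\mu=2+3\delta$ and $S_s=\operatorname{diag}(s,s^{1+\delta})$. Use the coordinates $\xi=S_s(\cos\phi,\sin\phi)$, $s>0$, on $\mathbb R^2\setminus\{0\}$, and define
$$Q(\xi)=\xi_1^2+\xi_1\xi_2+\xi_2^2,\qquad K(\xi)=s^\mu Q(\cos\phi,\sin\phi),\qquad K(0)=0.$$
The function $K$ is semialgebraic, and $K(S_t\xi)=t^\mu K(\xi)$. As $\delta\to0$, $K$ tends to $Q$ in $C^2$ on compact sets away from $0$. For small $\delta$, homogeneity therefore shows that $K$ is $C^1$ and strictly convex, with $\nabla^2K\succ0$ off the origin and
$$c\|\xi\|^{3\delta}I\preceq\nabla^2K(\xi)\preceq Cs^\delta I\qquad(0<s\le1).\tag{4.1}$$

Write $K_i=\partial K/\partial\xi_i$, and let $Y=(\xi_1,(1+\delta)\xi_2)$ be the vector field $s\,\partial_s$. Differentiating $\langle\nabla K,Y\rangle=\mu K$ gives
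$$B:=\nabla^2K\,Y=\big((1+3\delta)K_1,\ (1+2\delta)K_2\big).$$
The form $\Omega=\langle B,d\xi\rangle/\langle B,Y\rangle$ is invariant under the maps $S_t$, and $\Omega(Y)=1$. Hence $\Omega=ds/s+\psi(\phi)\,d\phi$ for a smooth periodic function $\psi$.

On the curve $\{K=1\}$ we have $\langle B,d\xi\rangle=-\delta K_2\,d\xi_2$. On the same curve, $\langle B,Y\rangle\to2$ as $\delta\to0$. Green's formula, with $\partial_1\partial_2Q=1$, gives
$$\int_0^{2\pi}\psi\,d\phi=\oint_{K=1}\Omega=-\frac\delta2\big(\operatorname{area}\{Q\le1\}+o(1)\big).$$
Fix $\delta$ so small that this integral is negative and $1/(1+3\delta)\ge\nu$.

*The function $E$.* Since $\psi$ has negative mean, there is a smooth positive periodic function $e$ with $e'/((\mu+1)e)>\psi$. By $C^1$ approximation, we may take $e$ to be a trigonometric polynomial. Put
$$E=s^{\mu+1}e(\phi),\qquad V=-(\nabla^2K)^{-1}\nabla E.$$
The field $V$ is nowhere parallel to $Y$. Otherwise $dE$ would be a multiple of $\Omega$ at some point. Evaluation on $Y$ would give $dE/((\mu+1)E)=\Omega$ there, contrary to the choice of $e$. Thus $d\phi(V)$ never vanishes. Also $dE(V)<0$ off the origin.

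*The problem.* Let $J=K-E$. By homogeneity, $-Cs\nabla^2K\preceq\nabla^2E\preceq Cs\nabla^2K$. So $J$ also satisfies (4.1) near $0$.

Let $H$ and $G$ be the Legendre transforms of $K$ and $J$ near $0$. By (4.1), they are $2$-strongly convex on a small closed disc $\mathbb B$ centered at $0$. Integrating (4.1) along segments gives
$$\langle\nabla K(\xi)-\nabla K(\xi'),\xi-\xi'\rangle\ge c\|\xi-\xi'\|^{2+3\delta},$$
and the same holds for $J$. Hence $\nabla H$ and $\nabla G$ are $\nu$-Hölder near $0$.

Take $f=\frac12\|\cdot\|^2$. Let $g=G-f$ on $\mathbb B$ and $g=+\infty$ elsewhere. For a large constant $C$, define
$$h(x)=f(x)+\min_{y\in\mathbb B}\{H(y)-f(y)+C\|x-y\|\}.$$
Then $h$ is finite, semialgebraic and $1$-strongly convex, and $h=H$ on $\mathbb B$.

*The run.* Near $0$, the iteration with $\lambda_k=0$ reads
$$x^k=\nabla K(\xi^k),\qquad\nabla K(\xi^{k+1})=\nabla K(\xi^k)-\nabla E(\xi^k).$$
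Let $(s_k,\phi_k)$ be the coordinates of $\xi^k$. Put $\hat\xi=S_{s_k}^{-1}\xi^k$ and $\hat\xi^+=S_{s_k}^{-1}\xi^{k+1}$. Homogeneity gives $\nabla K(\hat\xi^+)=\nabla K(\hat\xi)-s_k\nabla E(\hat\xi)$. By the inverse function theorem,
$$\hat\xi^+=\hat\xi+s_kV(\hat\xi)+O(s_k^2),$$
uniformly for $\hat\xi$ on the unit circle.

Consequently, $\log E(\xi^k)-\log E(\xi^{k+1})\asymp s_k$. The increments $\phi_{k+1}-\phi_k$ have a fixed sign and size $\asymp s_k$. Since $E\asymp s^{\mu+1}$, a run that starts near $0$ stays near $0$, with $s_k\to0$ and $\sum_ks_k=\infty$. Thus $\phi_k$ is monotone and unbounded, and its increments tend to zero. Also $s_{k+1}/s_k\to1$.

Finally,
$$x^k=\big(s_k^{1+3\delta}K_1(\hat\xi),\ s_k^{1+2\delta}K_2(\hat\xi)\big).$$
Hence $x^k\to0$ and $\|x^k\|\ge cs_k^{1+3\delta}$, so the convergence is not linear. The function $K_2$ takes both signs on the unit circle, and every point of that circle is a cluster point of the vectors $\hat\xi$. Therefore both $(0,1)$ and $(0,-1)$ are cluster points of $x^k/\|x^k\|$. □
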